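\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={16.4 true cm, 22 true cm}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}

\begin{document}
\title{Three-term Polak-Ribi\`ere-Polyak methods for vector optimization: convergence without Lipschitz continuity and a sharp threshold for the Armijo line search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Du proved that their three-term Polak-Ribi\`ere-Polyak method for vector optimization converges with generalized Wolfe steps if the cone is finitely generated, the level set is bounded and the Jacobian is Lipschitz continuous. We prove that the bounded level set alone suffices, for their method and for a general three-term family, and that it cannot be omitted. Under their hypotheses we obtain the rate $O(N^{-1/4})$. We also settle their question on Armijo steps. Their direction can fail on a convex quadratic problem with two variables and two objectives, under both Armijo backtracking and the standard Wolfe conditions. Multiplying the third term by any constant greater than one restores convergence under both rules. Finally, with a suitably scaled first trial step, backtracking along the original direction drives the whole sequence of criticality measures to zero without a bounded level set, and has complexity $O(\varepsilon^{-2})$ in the Lipschitz case. No restart and no upper cap on the conjugate parameter is used.
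\end{abstract}

\section{Introduction}
A conjugate gradient (CG) method minimizes a smooth function $F:\R^n\to\R$ through the recursion
$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^0=-\nabla F(x^0),\qquad d^k=-\nabla F(x^k)+\beta_kd^{k-1}.$$
The Polak-Ribi\`ere-Polyak (PRP) method \cite{PR,Pol} takes
$$\beta_k=\frac{\langle\nabla F(x^k),\nabla F(x^k)-\nabla F(x^{k-1})\rangle}{\|\nabla F(x^{k-1})\|^2}.$$
Powell \cite{Pow} showed that it can cycle on a nonconvex function. Gilbert and Nocedal \cite{GN} proved convergence when $\beta_k$ is replaced by its positive part, assuming Wolfe steps, sufficient descent, a bounded level set and a Lipschitz gradient. Armijo-type searches with scaled trial steps were studied by Grippo and Lucidi \cite{GL} and by Shi and Shen \cite{SS}. Adding a third term to $d^k$ makes sufficient descent automatic \cite{ZZL,Che,NYF}; see \cite{LZ} for one such method with Armijo steps.

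In vector optimization the problem is
\begin{equation}\label{P}
\min_E\ \Phi(x),\qquad x\in\R^n,
\end{equation}
where $\Phi:\R^n\to\R^m$ is continuously differentiable and $\R^m$ is ordered by a cone $E$. The negative gradient is replaced by the steepest descent direction $\vartheta(x)$ of \cite{DS}, which vanishes exactly at Pareto critical points. CG methods for \eqref{P} were introduced by Lucambio P\'erez and Prudente \cite{LP}. The same authors recently settled the convergence of the Fletcher-Reeves and Dai-Yuan methods for Lipschitz Jacobians, and gave counterexamples for both under the standard Wolfe conditions \cite{LP2}. That Wolfe steps exist for cones which are not finitely generated is known from \cite{GRPY,LP2}.

Several PRP-type methods for \eqref{P} guarantee descent. Bai, Chen and Liu \cite{BCL} modify the conjugate parameter and treat Wolfe and Armijo steps under a Lipschitz condition. Berkemeier, Sonntag and Peitz \cite{BSP} combine other descent directions with Armijo-like backtracking. Liu et al.\ \cite{Liu} obtain convergence without a Lipschitz condition, and complexity $O(\varepsilon^{-2})$ with one. They shrink $\beta_k$ so that $\|d^k\|$ is at most a fixed multiple of the criticality measure. In the scalar case, non-Lipschitz gradients are handled in \cite{LNZ}, again by modifying $\beta_k$.

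Our starting point is the method TT-PRP of Lin and Du \cite{LD}, which keeps the nonnegative PRP parameter and obtains descent from a third term. Their main theorem states that, with generalized Wolfe steps, $\liminf_k\|\vartheta(x^k)\|=0$ under three hypotheses:
\begin{itemize}
\item[$(H_1)$] the generating set $V$ of the dual cone is finite;
\item[$(H_2)$] the level set $\Delta:=\{x:\Phi(x)\preceq_E\Phi(x^0)\}$ is bounded;
\item[$(H_3)$] the Jacobian $J\Phi$ is Lipschitz continuous on an open set containing $\Delta$.
\end{itemize}
They leave open the case of Armijo-type steps and the construction of a general three-term family. We strengthen their theorem and address both questions.
\begin{itemize}
\item For the unchanged algorithm, $(H_2)$ alone implies convergence, and $(H_2)$--$(H_3)$ imply $\min_{k\le N}\|\vartheta(x^k)\|=O(N^{-1/4})$ (Corollary \ref{C:LD}). Both statements follow from a theorem on a general three-term family (Theorem \ref{T:main}). Hypothesis $(H_2)$ cannot be replaced by boundedness of $\Phi$ (Example \ref{E:unb}).
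\item With ordinary Armijo backtracking or standard Wolfe steps, TT-PRP can fail on a convex quadratic problem satisfying $(H_1)$--$(H_3)$ (Theorem \ref{T:fail}). If its third term is multiplied by $\tau$, convergence under these rules is guaranteed exactly when $\tau>1$ (Corollary \ref{C:thr}).
\item If backtracking starts from any fixed positive multiple of $\|\vartheta(x^k)\|^2/\|d^k\|^2$, the original direction gives $\lim_k\|\vartheta(x^k)\|=0$. This needs only a lower bound on $\Phi$ and uniform continuity of $J\Phi$. In the Lipschitz case the complexity is $O(\varepsilon^{-2})$ (Theorem \ref{T:lim}), the order known for multiobjective steepest descent \cite{FVV}.
\end{itemize}

Section 2 fixes notation and the step size rules. Section 3 gives the counterexample and the three-term family. Convergence is proved in Section 4, and Section 5 examines the sharpness of the hypotheses. Section 6 lists some remaining questions.

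\section{Preliminaries}
Throughout, $E\subset\R^m$ is a closed, convex, pointed cone with nonempty interior, and $y\preceq_Ey'$ means $y'-y\in E$. We fix a compact, possibly infinite, set $V$ of unit vectors whose convex conic hull is the dual cone $E^*$. Thus $y\preceq_Ey'$ if and only if $\langle y,v\rangle\le\langle y',v\rangle$ for all $v\in V$. We also fix $\xi\in E$ with $0<\langle\xi,v\rangle\le1$ for all $v\in V$. In the examples, $E=\R^m_+$, $V$ is the canonical basis and $\xi=(1,\dots,1)^T$. Following \cite{DS}, put
$$\lambda(x,d):=\max_{v\in V}\langle J\Phi(x)d,v\rangle,\qquad
\vartheta(x):=\mathop{\rm argmin}_{d\in\R^n}\Big\{\lambda(x,d)+\frac{\|d\|^2}{2}\Big\}.$$
A vector $d$ is a descent direction at $x$ if $\lambda(x,d)<0$. If there is none, $x$ is called $E$-Pareto critical. The next facts are standard.

\begin{lemma}\label{L:basic}
For all $x,y,d\in\R^n$:
\begin{enumerate}
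\item[\rm(i)] $\lambda$ is continuous, $\lambda(x,\cdot)$ is sublinear, and $|\lambda(x,d)-\lambda(y,d)|\le\|J\Phi(x)-J\Phi(y)\|\|d\|$;
\item[\rm(ii)] $\lambda(x,\vartheta(x))=-\|\vartheta(x)\|^2$ and $\lambda(x,d)\ge-\|\vartheta(x)\|\|d\|$, so $x$ is critical if and only if $\vartheta(x)=0$;
\item[\rm(iii)] $\big|\|\vartheta(x)\|-\|\vartheta(y)\|\big|\le\|J\Phi(x)-J\Phi(y)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the definition. Let $u$ minimize $\lambda(x,\cdot)$ on the closed unit ball and put $c:=-\lambda(x,u)\ge0$. By homogeneity, $\lambda(x,d)\ge-c\|d\|$. Hence $\lambda(x,d)+\|d\|^2/2\ge-c^2/2$, with equality at $d=cu$. So $\vartheta(x)=cu$ and $\|\vartheta(x)\|=c$. This gives (ii), and (iii) follows from (i) and the definition of $c$.
\end{proof}

Fix $0<\rho<\sigma<1$, $\mu\ge0$, $\delta\in(0,1)$ and $\kappa>0$.

\begin{definition}\label{D:rules}
Let $d$ be a descent direction at $x$. Each of the following rules selects a step size $\alpha>0$ satisfying the Armijo condition
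\begin{equation}\label{Arm}
\Phi(x+\alpha d)\preceq_E\Phi(x)+\rho\alpha\lambda(x,d)\xi.
\end{equation}
\begin{itemize}
\item[(W)] \emph{Standard Wolfe:} in addition, $\lambda(x+\alpha d,d)\ge\sigma\lambda(x,d)$.
\item[(GW)] \emph{Generalized Wolfe:} in addition, $-\mu\lambda(x,d)\ge\lambda(x+\alpha d,d)\ge\sigma\lambda(x,d)$.
\item[(B)] \emph{Backtracking:} $\alpha$ is the first of $\bar\alpha,\delta\bar\alpha,\delta^2\bar\alpha,\dots$ satisfying \eqref{Arm}, where $\bar\alpha$ is any number with $\bar\alpha\ge\kappa|\lambda(x,d)|/\|d\|^2$.
\item[(SB)] \emph{Scaled backtracking:} as in (B), but with $\bar\alpha=\kappa\|\vartheta(x)\|^2/\|d\|^2$.
\end{itemize}
\end{definition}
For the directions of this paper, (B) includes the usual choice $\bar\alpha=1$; see \eqref{ar} below.

\section{Three-term PRP CG methods for vector optimization}
Write $g_k:=\|\vartheta(x^k)\|$. The vector PRP parameter of \cite{LP} is
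$$\beta_k^{PRP}:=\frac{\lambda(x^{k-1},\vartheta(x^k))-\lambda(x^k,\vartheta(x^k))}{g_{k-1}^2}.$$
For $\tau\ge0$, let TT-PRP$(\tau)$ denote the method with $d^0=\vartheta(x^0)$ and
\begin{equation}\label{TT}
d^k=\vartheta(x^k)+\beta_kd^{k-1}+\tau\beta_k\frac{|\lambda(x^k,d^{k-1})|}{g_k^2}\,\vartheta(x^k),\qquad\beta_k=\max\{0,\beta_k^{PRP}\}.
\end{equation}
The algorithm of \cite{LD} is TT-PRP$(1)$ with rule (GW). We first show that this rule cannot simply be exchanged for (B) or (W).

\begin{theorem}\label{T:fail}
Let $0<\rho<1/2$ and $\frac1{2(1-\rho)}\le t<1$. Set
$$w_1=\frac{3t}{4(1+t)},\quad w_2=\frac{4t+1}{4t(1+t)},\quad
\Phi(x)=\Big(\frac{x_1^2}{2w_1},\frac{x_2^2}{2w_2}\Big)^T,\quad x^0=(t\sqrt{w_1},\sqrt{w_2})^T.$$
Then $(H_1)$--$(H_3)$ hold, and {\rm TT-PRP}$(1)$ with backtracking through $1,\frac12,\frac14,\dots$ yields $\alpha_k=2^{-k}$ for all $k\ge0$ and $\inf_kg_k>0$. The same steps satisfy {\rm(W)} for every $\sigma\in(\rho,1)$.
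\end{theorem}
\begin{proof}
The three hypotheses are clear. We have
$$w_1+t^2w_2=t,\qquad W:=w_1+w_2=\frac{3t+1}{4t}>1.$$
For a vector $x$ write $\hat x_l=x_l/\sqrt{w_l}$. Then $\Phi_l(x)=\hat x_l^2/2$ and $\lambda(x,d)=\max_l\hat x_l\hat d_l$. Suppose that $\hat x_1\hat x_2\ne0$. The vector $-\vartheta(x)$ is the point of least norm on the segment joining the two gradients, which are orthogonal. Therefore
$$g^2:=\|\vartheta(x)\|^2=\Big(\frac{w_1}{\hat x_1^2}+\frac{w_2}{\hat x_2^2}\Big)^{-1},\qquad\widehat{\vartheta(x)}_l=-\frac{g^2}{\hat x_l}.$$
Describe a direction $d$ at $x$ by the numbers $p_l:=-\hat x_l\hat d_l/g^2$, and suppose that $\min\{p_1,p_2\}=1$, that is, $\lambda(x,d)=-g^2$. The step $x'=x+\alpha d$ multiplies $\hat x_l$ by
$$q_l=1-\alpha g^2p_l/\hat x_l^2$$
and decreases $\Phi_l$ by $\alpha g^2p_l(1+q_l)/2$. Thus \eqref{Arm} is equivalent to
\begin{equation}\label{exA}
p_l(1+q_l)/2\ge\rho,\qquad l=1,2.
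\end{equation}
Suppose that $q_j<0<q_i$, where $\{i,j\}=\{1,2\}$, and use primes for quantities at $x'$. Then $\lambda(x,\vartheta(x'))=-g'^2/q_j$, so
\begin{equation}\label{exB}
\beta'=\frac{g'^2}{g^2}\Big(1-\frac1{q_j}\Big),\qquad\lambda(x',d)=-g^2q_jp_j>0.
\end{equation}
By \eqref{TT} with $\tau=1$, we have $-\hat x'_l\hat d'_l=g'^2+\beta'g^2(q_lp_l-q_jp_j)$. Hence
\begin{equation}\label{exC}
p_j'=1,\qquad p_i'=1+\Big(1-\frac1{q_j}\Big)(q_ip_i-q_jp_j).
\end{equation}

Put $M_k:=2^{k+1}W$, so that $M_k>4$ for $k\ge1$. We claim that, at every iteration $k\ge1$,
\begin{equation}\label{exD}
|\hat x^k_1|=|\hat x^k_2|=:c_k>0,\qquad\{p_1,p_2\}=\{1,M_k-1\}.
\end{equation}
At $k=0$ we have $\hat x^0=(t,1)$, $p_1=p_2=1$ and $g_0^2=t$. The trial step $\alpha=1$ gives $q_1=1-1/t<0$ and $q_2=1-t>0$, and \eqref{exA} holds by the choice of $t$. So $\alpha_0=1$ and $\hat x^1=(t-1,1-t)$. By \eqref{exC}, $p_1'=1$ and $p_2'=2+1/t=M_1-1$. This is \eqref{exD} for $k=1$.

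Assume \eqref{exD} at $k$, with $p_i=1$ and $p_j=M_k-1$. Then $g_k^2=c_k^2/W$. Every $\alpha\ge2^{1-k}$ gives $q_j\le1-4(M_k-1)/M_k<-1$ and is rejected. The step $\alpha=2^{-k}$ gives
$$q_i=-q_j=1-2/M_k.$$
Both left-hand sides in \eqref{exA} then equal $1-1/M_k>\rho$, so $\alpha_k=2^{-k}$. Moreover $c_{k+1}=(1-2/M_k)c_k$, and \eqref{exC} gives $p_i'=1+(1+q_i)M_k=M_{k+1}-1$. This proves the claim.

Since $\sum_{k\ge1}2/M_k=1/W<1$, we obtain
$$\sqrt W\,g_k=c_k=(1-t)\prod_{l=1}^{k-1}\Big(1-\frac2{M_l}\Big)\ge(1-t)\Big(1-\frac1W\Big)>0,\qquad k\ge1.$$
Finally, $\lambda(x^{k+1},d^k)>0$ for all $k$ by \eqref{exB}, so (W) holds.
\end{proof}

The iterates in this example circulate around a rectangle. At each corner the third term turns the direction through nearly a right angle, while $\lambda(x^k,d^k)$ stays equal to $-g_k^2$. In the following definition, the constant $\chi$ measures how much extra descent accompanies the third term.

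\begin{definition}\label{D:fam}
Let $b\ge1$, $K\ge0$, $h\in(0,1]$ and $\chi\ge0$. Directions
\begin{equation}\label{fam}
d^0=\vartheta(x^0),\qquad d^k=\vartheta(x^k)+\beta_kd^{k-1}+z^k\quad(k\ge1)
\end{equation}
are \emph{admissible with margin $\chi$} if, for all $k\ge1$,
\begin{subequations}\label{adm}
\begin{align}
&0\le\beta_k\le b|\beta_k^{PRP}|,\label{adma}\\
&g_k\|z^k\|\le K\beta_k|\lambda(x^k,d^{k-1})|,\label{admb}\\
&\lambda(x^k,d^k)\le-hg_k^2-\chi g_k\|z^k\|.\label{admc}
\end{align}
\end{subequations}
\end{definition}

As in the scalar family of Narushima, Yabe and Ford \cite{NYF}, the third term may point along an auxiliary vector.

\begin{theorem}\label{T:desc}
Let $g_k>0$, $\beta_k\ge0$, $\tau\ge1$ and $c\in(0,1]$. Let $y^k\ne0$ satisfy $\lambda(x^k,y^k)\le-cg_k\|y^k\|$, and take
\begin{equation}\label{zk}
z^k=\tau\beta_k\frac{|\lambda(x^k,d^{k-1})|}{|\lambda(x^k,y^k)|}\,y^k.
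\end{equation}
Then, whatever the step sizes, \eqref{admb} and \eqref{admc} hold with $K=\tau/c$, $h=1$ and $\chi=c(1-1/\tau)$. In particular, {\rm TT-PRP}$(\tau)$ is admissible with margin $1-1/\tau$.
\end{theorem}
\begin{proof}
The condition on $y^k$ gives \eqref{admb}. By sublinearity and then \eqref{admb},
$$\lambda(x^k,d^k)\le-g_k^2-(\tau-1)\beta_k|\lambda(x^k,d^{k-1})|\le-g_k^2-\frac{c(\tau-1)}{\tau}g_k\|z^k\|.$$
For the last assertion take $y^k=\vartheta(x^k)$ and $c=b=1$.
\end{proof}

\begin{remark}\label{R:fam}
The Liu-Storey and Hestenes-Stiefel parameters have the same numerator as $\beta_k^{PRP}$. Their denominators are $-\lambda(x^{k-1},d^{k-1})$ and $\lambda(x^k,d^{k-1})-\lambda(x^{k-1},d^{k-1})$. The first is at least $hg_{k-1}^2$, and under (W) the second is at least $(1-\sigma)hg_{k-1}^2$. In these cases their positive parts satisfy \eqref{adma}. The two-term choice $z^k=0$ is admissible with any margin whenever \eqref{adma} and sufficient descent hold, as assumed for the nonnegative PRP method in \cite{GN}.
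\end{remark}

\section{Global convergence}
We study the following scheme.

\medskip
\noindent\rule{\linewidth}{1pt}\\
{\bf Algorithm GTT:} A general three-term CG method for vector optimization\\[-2mm]
\rule{\linewidth}{1pt}

\noindent{\bf Step 1.} Choose $x^0$, a rule from Definition \ref{D:rules} and the constants of Definition \ref{D:fam}. Put $k=0$.

\noindent{\bf Step 2.} Compute $\vartheta(x^k)$, and stop if it is zero.

\noindent{\bf Step 3.} Form an admissible direction \eqref{fam}, for example by \eqref{TT} with $\tau\ge1$.

\noindent{\bf Step 4.} Find $\alpha_k$ by the chosen rule, set $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ and return to Step 2.\\[-2mm]
\rule{\linewidth}{1pt}
\medskip

For some $t_0>0$, let $\Omega:=\{x:\operatorname{dist}(x,\Delta)\le t_0\}$ and
$$\omega(t):=\sup\{\|J\Phi(x)-J\Phi(y)\|:x,y\in\Omega,\ \|x-y\|\le t\}\in[0,\infty].$$
We use the following hypotheses, the third only for rates.
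\begin{itemize}
\item[$(A_1)$] For some $v_0\in V$, the function $\langle\Phi(\cdot),v_0\rangle$ is bounded below on $\Delta$.
\item[$(A_2)$] $\omega(t)\to0$ as $t\downarrow0$.
\item[$(A_3)$] $\omega(t)\le Lt^\nu$ for all $t\ge0$, with some $L>0$ and $\nu\in(0,1]$.
\end{itemize}
By compactness, $(H_2)$ alone implies $(A_1)$ and $(A_2)$. Likewise, $(H_2)$ and $(H_3)$ imply $(A_3)$ with $\nu=1$ when $t_0$ is small.

In this section $(A_1)$ and $(A_2)$ are in force, and we suppose that the algorithm does not stop, so that $g_k>0$ for all $k$. Put
$$u^k:=\frac{d^k}{\|d^k\|},\qquad a_k:=-\lambda(x^k,u^k),\qquad r_k:=\frac{\|d^k\|}{g_k},\qquad\ell_k:=\|x^{k+1}-x^k\|,$$
$$\gamma_k:=\|J\Phi(x^k)-J\Phi(x^{k-1})\|,\qquad R_N:=\max_{k\le N}\|x^k-x^0\|.$$
All iterates lie in $\Delta$ by \eqref{Arm}, so $\gamma_k\le\omega(\ell_{k-1})$. From \eqref{admc} and Lemma \ref{L:basic}(ii),
\begin{equation}\label{ar}
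hg_k/r_k\le a_k\le g_k,\qquad r_k\ge h,\qquad r_0=1.
\end{equation}
In particular $|\lambda(x^k,d^k)|/\|d^k\|^2\le1/h$, so (B) with $\kappa=h$ allows $\bar\alpha=1$. Define also
$$F_0:=\frac{\langle\Phi(x^0),v_0\rangle-\inf_{\Delta}\langle\Phi,v_0\rangle}{\rho\langle\xi,v_0\rangle},\qquad
\psi(a):=\delta\inf\big(\{t_0\}\cup\{t>0:\omega(t)\ge(1-\sigma)a\}\big).$$
The function $\psi$ is nondecreasing, and it is positive for $a>0$ by $(A_2)$. Under $(A_3)$,
\begin{equation}\label{psi}
\psi(a)\ge\delta\min\{t_0,((1-\sigma)a/L)^{1/\nu}\}.
\end{equation}
The letter $C$ denotes positive constants that depend only on the constants of the algorithm and, where these occur, on $F_0,g_0,t_0,L,\nu$.

Our first lemma takes the place of the Zoutendijk condition. The existence argument for Wolfe steps is that of \cite[Proposition 2.3]{LP2}.

\begin{lemma}\label{L:step}
Each of the four rules admits a step size, and $\sum_ka_k\ell_k\le F_0$. Moreover $\ell_k\ge\psi(a_k)$, except possibly when a backtracking rule accepts its first trial step. Under {\rm(GW)}, {\rm(W)} or {\rm(B)} we have $a_k\to0$, and if $(A_3)$ also holds, then
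\begin{equation}\label{suma}
\sum_{k=0}^Na_k\le CN^{1/(1+\nu)},\qquad N\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha^*\in(0,\infty]$ be the infimum of the $\alpha>0$ with $\lambda(x^k+\alpha d^k,d^k)\ge\sigma\lambda(x^k,d^k)$. For finite $\alpha\le\alpha^*$ and $v\in V$, integration gives
$$\langle\Phi(x^k+\alpha d^k)-\Phi(x^k),v\rangle\le\sigma\alpha\lambda(x^k,d^k)\le\rho\alpha\lambda(x^k,d^k)\langle\xi,v\rangle,$$
which is \eqref{Arm}. Hence $\alpha^*<\infty$ by $(A_1)$. By continuity $\lambda(x^k+\alpha^*d^k,d^k)=\sigma\lambda(x^k,d^k)$, so $\alpha^*$ satisfies (GW) and (W). Every step satisfying either rule has
$$(1-\sigma)a_k\le\lambda(x^{k+1},u^k)-\lambda(x^k,u^k)\le\omega(\ell_k),$$
whence $\ell_k\ge\psi(a_k)$.

Suppose that a trial point $x^k+tu^k$ with $t\le t_0$ violates \eqref{Arm}. For some $v\in V$, the mean value theorem then gives
$$-\rho ta_k<\langle\Phi(x^k+tu^k)-\Phi(x^k),v\rangle\le t(-a_k+\omega(t)),$$
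so $\omega(t)\ge(1-\sigma)a_k$. Every rejected trial length is therefore at least $\psi(a_k)/\delta$. Thus backtracking terminates, and $\ell_k\ge\psi(a_k)$ if a rejection has occurred.

Taking the inner product of \eqref{Arm} with $v_0$ and summing gives $\sum_ka_k\ell_k\le F_0$. Under (GW), (W) or (B), it follows that
$$\sum_ka_k\min\{\kappa a_k,\psi(a_k)\}\le F_0,$$
and so $a_k\to0$. With \eqref{psi} we get $\sum_k\min\{a_k,a_k^{1+1/\nu}\}\le C$. The terms $a_k>1$ thus have sum at most $C$, and H\"older's inequality applied to the others gives \eqref{suma}.
\end{proof}

The main theorem concerns the following two situations:
\begin{equation}\label{cases}
\text{rule (GW) with }\chi\ge0,\qquad\text{or}\qquad\text{rule (W) or (B) with }\chi>0.
\end{equation}

\begin{lemma}\label{L:dir}
Under any rule, for $k\ge1$,
\begin{equation}\label{grow}
r_k\le1+\frac{b\gamma_k}{g_{k-1}}\Big(1+K+\frac{K\gamma_k}{g_k}\Big)r_{k-1}.
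\end{equation}
In the situations \eqref{cases} there is a constant $C_0$, depending only on the algorithm, such that $e_k:=C_0(a_{k-1}+a_k)/g_k$ satisfies
\begin{equation}\label{turn}
\|u^k-u^{k-1}\|\le2e_k,\qquad\text{and}\qquad r_k\le\frac{2b\gamma_k}{g_{k-1}}r_{k-1}\quad\text{whenever }e_k\le\tfrac12.
\end{equation}
\end{lemma}
\begin{proof}
Put $D:=\|d^k\|$ and $B:=\beta_k\|d^{k-1}\|$. Lemma \ref{L:basic}(i) gives $|\beta_k^{PRP}|\le\gamma_kg_k/g_{k-1}^2$, so
\begin{equation}\label{Bk}
\frac B{g_k}\le\frac{b\gamma_k}{g_{k-1}}r_{k-1}.
\end{equation}
Since $\lambda(x^{k-1},u^{k-1})<0$, Lemma \ref{L:basic} also gives $-g_k\le\lambda(x^k,u^{k-1})\le\gamma_k$. By \eqref{admb}, $\|z^k\|\le KB(1+\gamma_k/g_k)$. Now \eqref{grow} follows from $D\le g_k+B+\|z^k\|$.

By \eqref{admc}, $g_k\le a_kD/(hg_k)$. If $\chi>0$, the same condition gives $\|z^k\|\le a_kD/(\chi g_k)$. Under (GW), condition \eqref{admb} gives instead $\|z^k\|\le K\max\{\mu,\sigma\}a_{k-1}B/g_k$. Take $C_0=1/h+1/\chi$ or $C_0=1/h+K\max\{\mu,\sigma\}$ accordingly. In both cases
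\begin{equation}\label{close}
|D-B|\le\|Du^k-Bu^{k-1}\|=\|\vartheta(x^k)+z^k\|\le e_k\max\{D,B\}.
\end{equation}
Each of $D(u^k-u^{k-1})$ and $B(u^k-u^{k-1})$ differs from $Du^k-Bu^{k-1}$ by a vector of norm $|D-B|$. With \eqref{close}, this proves the first part of \eqref{turn}. If $e_k\le1/2$, then \eqref{close} forces $D\le2B$, and \eqref{Bk} gives the second part.
\end{proof}

The next lemma rests on an idea of Gilbert and Nocedal \cite{GN}: slowly turning directions in a bounded region force short steps, and short steps make $\beta_k$ small. In place of their argument on blocks of iterations, we bound the length of the whole path by its total turning. This bound is a polygonal form of F\'ary's inequality for curves; see \cite{Cha}.

\begin{lemma}\label{L:count}
Assume \eqref{cases}. Let $N\ge1$, $\varepsilon>0$ and $\Lambda\ge0$ be such that
$$g_k\ge\varepsilon\quad(0\le k\le N),\qquad\frac{\gamma_k}{\varepsilon}\le\frac1{4b}+\Lambda\ell_{k-1}\quad(1\le k\le N).$$
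Then, with $C$ depending only on the algorithm,
\begin{equation}\label{count}
N\le C(1+\Lambda R_N)\Big(1+\frac1\varepsilon\sum_{k=0}^Na_k\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $T:=\sum_{k=1}^Ne_k$, so that $T\le2C_0\varepsilon^{-1}\sum_{k=0}^Na_k$. Since $\ell_k=\langle u^k,x^{k+1}-x^k\rangle$, summation by parts and \eqref{turn} give
\begin{equation}\label{length}
\sum_{k=0}^{N-1}\ell_k=\langle u^{N-1},x^N-x^0\rangle-\sum_{k=1}^{N-1}\langle u^k-u^{k-1},x^k-x^0\rangle\le R_N(1+2T).
\end{equation}
Let $1\le k\le N$. If $e_k\le1/2$, then \eqref{turn} gives $r_k/r_{k-1}\le\frac12+2b\Lambda\ell_{k-1}$. As $\log s\le s-1$,
$$\log\frac{r_k}{r_{k-1}}\le-\frac12+2b\Lambda\ell_{k-1}.$$
At most $2T$ indices have $e_k>1/2$. For these we use \eqref{grow}, together with $r_{k-1}\ge h$ and $\gamma_k/\varepsilon\le1+\Lambda\ell_{k-1}$. With $C_1:=1/h+b(1+2K)$ we obtain $r_k/r_{k-1}\le C_1(1+\Lambda\ell_{k-1})^2$, and so
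$$\log\frac{r_k}{r_{k-1}}\le\log C_1+2b\Lambda\ell_{k-1}.$$
Summing over $k$ and using \eqref{ar} and \eqref{length}, we find
$$\log h\le\log\frac{r_N}{r_0}\le-\frac N2+2T\Big(\frac12+\log C_1\Big)+2b\Lambda R_N(1+2T).$$
This implies \eqref{count}.
\end{proof}

\begin{theorem}\label{T:main}
Assume $(A_1)$ and $(A_2)$. Let Algorithm {\rm GTT} generate an infinite sequence, either with rule {\rm(GW)} and any margin $\chi\ge0$, or with rule {\rm(W)} or {\rm(B)} and a margin $\chi>0$.
\begin{enumerate}
\item[\rm(i)] If $\{x^k\}$ is bounded, then $\liminf_{k\to\infty}\|\vartheta(x^k)\|=0$, and some accumulation point is $E$-Pareto critical.
\item[\rm(ii)] If $(A_3)$ holds, then, whether or not $\{x^k\}$ is bounded,
$$\min_{k\le N}\|\vartheta(x^k)\|\le C\Big(\frac{1+R_N}{N^{\nu/(1+\nu)}}\Big)^{\nu/(1+\nu)},\qquad N\ge1.$$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that $\varepsilon:=\inf_kg_k>0$. Since the iterates are bounded, $\Gamma:=\sup_k\gamma_k<\infty$. Choose $t>0$ with $\omega(t)\le\varepsilon/(4b)$. Separating the cases $\ell_{k-1}\le t$ and $\ell_{k-1}>t$, we see that Lemma \ref{L:count} applies for every $N$ with $\Lambda=\Gamma/(\varepsilon t)$. But $R_N$ is bounded and $a_k\to0$, so the right-hand side of \eqref{count} is $o(N)$, a contradiction. Hence $\inf_kg_k=0$. As every $g_k$ is positive, $\liminf_kg_k=0$. The last assertion follows from the continuity of $\|\vartheta(\cdot)\|$.

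(ii) Let $\varepsilon:=\min_{k\le N}g_k$ and $t:=(\varepsilon/(4bL))^{1/\nu}$. Since $s^\nu\le1+s$ for $s\ge0$,
$$\gamma_k\le L\ell_{k-1}^\nu\le\frac{\varepsilon}{4b}\Big(1+\frac{\ell_{k-1}}t\Big).$$
So Lemma \ref{L:count} applies with $\Lambda=1/(4bt)=C\varepsilon^{-1/\nu}$. Using \eqref{suma} and $\varepsilon\le g_0$, we get
$$N\le C(1+R_N)\,\varepsilon^{-1-1/\nu}N^{1/(1+\nu)}.$$
Solving for $\varepsilon$ completes the proof.
\end{proof}

By Theorem \ref{T:desc} and the comments following $(A_3)$, the main theorem of \cite{LD} is strengthened as follows.

\begin{corollary}\label{C:LD}
Let $\Phi$ be continuously differentiable and assume only $(H_2)$. Then {\rm TT-PRP}$(1)$ with rule {\rm(GW)} is well defined, and it either stops at a critical point or satisfies $\liminf_k\|\vartheta(x^k)\|=0$. If $(H_3)$ also holds, then every infinite run satisfies $\min_{k\le N}\|\vartheta(x^k)\|=O(N^{-1/4})$.
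\end{corollary}

In view of Remark \ref{R:fam}, Theorem \ref{T:main}(i) also removes the Lipschitz hypothesis from the scalar result of \cite{GN} on the nonnegative PRP method. For $\nu=1$, part (ii) shows that boundedness of the iterates can be weakened to $\liminf_NR_N/\sqrt N=0$.

Rule (SB) needs neither a positive margin nor bounded iterates, and it gives a stronger conclusion. Trial steps of this kind go back to \cite{GL,SS}. Here only the Armijo condition is tested, and $\kappa>0$ is arbitrary.

\begin{theorem}\label{T:lim}
Assume $(A_1)$ and $(A_2)$. Let Algorithm {\rm GTT} generate an infinite sequence with rule {\rm(SB)} and any margin $\chi\ge0$; this includes {\rm TT-PRP}$(1)$. Then
$$\lim_{k\to\infty}\|\vartheta(x^k)\|=0,$$
so every accumulation point is $E$-Pareto critical. If $(A_3)$ holds with $\nu=1$, then $\sum_k\|\vartheta(x^k)\|^2\le C$. In that case at most $C\varepsilon^{-2}$ iterates have $\|\vartheta(x^k)\|>\varepsilon$, and each iteration uses at most $C$ trial steps.
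\end{theorem}
\begin{proof}
Put $\zeta_k:=g_k/r_k$. The first trial step has length $\kappa\zeta_k$, and $a_k\ge h\zeta_k$ by \eqref{ar}. Lemma \ref{L:step} gives
\begin{equation}\label{zeta}
\min\{\kappa\zeta_k,\psi(h\zeta_k)\}\le\ell_k\le\kappa\zeta_k,\qquad h\sum_k\zeta_k\ell_k\le F_0.
\end{equation}
Hence $\zeta_k\to0$, $\ell_k\to0$ and $\gamma_k\to0$.

Fix $\eta>0$. For all sufficiently large $i$ with $g_{i-1},g_i\ge\eta$, inequality \eqref{grow} gives $r_i\le1+r_{i-1}/4$, while $r_i\ge\eta/\zeta_i\ge2$. Thus $r_i\le r_{i-1}/2$. For such $i$, Lemma \ref{L:basic}(iii) also gives $g_i\ge g_{i-1}-\gamma_i\ge\frac34g_{i-1}$. So there is $i_0$ such that
\begin{equation}\label{geom}
\zeta_i\ge\tfrac32\zeta_{i-1}\qquad\text{whenever }i>i_0\text{ and }g_{i-1},g_i\ge\eta.
\end{equation}
Suppose that $g_k\ge2\eta$ for infinitely many $k\ge i_0$. For such a $k$, let $l>k$ be the first index with $g_l<\eta$. It exists by \eqref{geom}, because $\zeta_i\to0$. Then \eqref{zeta} and \eqref{geom} yield
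$$\|x^l-x^k\|\le\kappa\sum_{i=k}^{l-1}\zeta_i\le3\kappa\zeta_{l-1}.$$
By Lemma \ref{L:basic}(iii), $\eta<g_k-g_l\le\omega(3\kappa\zeta_{l-1})$. The right-hand side tends to zero as $k\to\infty$, a contradiction. Therefore $g_k\to0$.

Now let $(A_3)$ hold with $\nu=1$. By \eqref{psi} and \eqref{zeta}, $\sum_k\min\{\zeta_k,\zeta_k^2\}\le C$. This gives first $\sup_k\zeta_k\le C$ and then $\sum_k\zeta_k^2\le C$. It also gives $\ell_k\ge\zeta_k/C$, which bounds the number of trial steps. Since $\gamma_k\le L\kappa\zeta_{k-1}$, inequality \eqref{grow} becomes
$$r_k\le P+Q\frac{\zeta_{k-1}}{g_k},\qquad P:=1+bL\kappa(1+K),\quad Q:=bKL^2\kappa^2.$$
Multiplying by $g_k\zeta_k$ gives $g_k^2\le Pg_k\zeta_k+Q\zeta_k\zeta_{k-1}$, and hence
$$g_k^2\le(P^2+Q)\zeta_k^2+Q\zeta_{k-1}^2,\qquad k\ge1.$$
As $g_0=\zeta_0$, summation proves $\sum_kg_k^2\le C$.
\end{proof}

\section{Sharpness of the hypotheses}
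We first determine exactly which weights of the third term are safe under the two most common line searches.

\begin{corollary}\label{C:thr}
Let $\tau\ge0$ and $0<\rho<1/2$. Consider {\rm TT-PRP}$(\tau)$ either with rule {\rm(W)} or with backtracking through $1,\frac12,\frac14,\dots$. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] on every problem \eqref{P} satisfying $(H_2)$, every run produces only descent directions, and either stops at a critical point or has $\liminf_k\|\vartheta(x^k)\|=0$;
\item[\rm(b)] $\tau>1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems \ref{T:desc} and \ref{T:main} show that (b) implies (a). Theorem \ref{T:fail} shows that (a) fails for $\tau=1$.

Let $\tau<1$ and choose $q>0$ with $(1-\tau)(1+q)>1$. Take $m=n=1$ and a smooth convex $\Phi$ with $\Phi'=-1$ on $(-\infty,1-s]$ and $\Phi'=q$ on $[1,\infty)$, where $s=(1-\rho)/(1+q)$. Its level sets are bounded, and $\Phi(1)-\Phi(0)\le-\rho$. From $x^0=0$ we have $d^0=1$, and both rules accept $\alpha_0=1$. Then $\beta_1=q(1+q)$ and $d^1=q\big((1-\tau)(1+q)-1\big)>0$, which is an ascent direction at $x^1=1$.
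\end{proof}

\begin{remark}
The objectives in Theorem \ref{T:fail} cannot be replaced by strictly convex ones. Assume $(H_2)$, let $\langle\Phi,v\rangle$ be strictly convex for every $v\in V$, and use (W) or (B) with any $\chi\ge0$. We claim that $\ell_k\to0$. Otherwise, along a subsequence, $x^k\to x$, $u^k\to u$ and $\ell_k\to\ell>0$. By Lemma \ref{L:step}, $\lambda(x,u)=0$. For a $v$ attaining this maximum, strict convexity gives $\langle\Phi(x+\ell u)-\Phi(x),v\rangle>0$, which contradicts \eqref{Arm} in the limit. Thus $\gamma_k\to0$. If $\inf_kg_k>0$, then $\{r_k\}$ is bounded by \eqref{grow}, and \eqref{ar} contradicts $a_k\to0$. So $\liminf_kg_k=0$.
\end{remark}

The results of \cite{LP2} for the Fletcher-Reeves and Dai-Yuan methods need no bounded level set. For TT-PRP with Wolfe steps the situation is different.

\begin{example}\label{E:unb}
Let $m=1$, $n=2$ and $\theta_k:=\pi/2^{k+1}$. Choose a unit vector $G^0$ and put $d^0=-G^0$. Given $G^k$ and $d^k$, let $G^{k+1}$ be a unit vector orthogonal to $d^k$ with $\langle G^{k+1},G^k\rangle\le0$, and put
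$$\beta_{k+1}=1-\langle G^{k+1},G^k\rangle,\qquad d^{k+1}=-G^{k+1}+\beta_{k+1}d^k.$$
Then $\langle G^k,d^k\rangle=-1$ for all $k$. If $\|d^k\|=1/\sin\theta_k$, as is the case for $k=0$, then $\beta_{k+1}=1+\cos\theta_k$ and $\beta_{k+1}\|d^k\|=\cot\theta_{k+1}$. Hence $\|d^{k+1}\|=1/\sin\theta_{k+1}$, and the angle between $d^k$ and $d^{k+1}$ is $\theta_{k+1}$. It follows that every $u^k=d^k/\|d^k\|$ makes an angle of at most $\pi/4$ with $u^1$. The points $x^0=0$, $x^{k+1}=x^k+u^k$ are therefore at mutual distance at least $1/\sqrt2$.

Let $\varphi$ be a smooth function that equals $1$ near the origin and vanishes outside the ball of radius $1/4$. Define
$$\Phi(x):=\sum_{k\ge0}\varphi(x-x^k)\Big(\sum_{i\ge k}\sin\theta_i+\langle G^k,x-x^k\rangle\Big).$$
The summands have disjoint supports. So $\Phi$ is smooth and bounded, has bounded first and second derivatives, and satisfies $\nabla\Phi(x^k)=G^k$. With $\alpha_k=\sin\theta_k$ we have
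$$x^{k+1}=x^k+\alpha_kd^k,\qquad\Phi(x^{k+1})-\Phi(x^k)=\alpha_k\lambda(x^k,d^k),\qquad\lambda(x^{k+1},d^k)=0.$$
Thus the third term in \eqref{TT} vanishes, and $\{x^k\}$ is a run of TT-PRP$(\tau)$ with rule (GW), for all $\tau,\rho,\sigma,\mu$. Hypotheses $(H_1)$, $(H_3)$ and $(A_1)$--$(A_3)$ hold, yet $\|\vartheta(x^k)\|=1$ for every $k$.
\end{example}

\section{Final remarks and future directions}
Of the three hypotheses in the convergence theorem of Lin and Du, only the bounded level set is needed. Their direction can fail under ordinary Armijo backtracking, and either of two changes prevents this: a weight $\tau>1$ on the third term, or a scaled first trial step. Neither change alters the conjugate parameter.

We have not shown that the exponents in Theorem \ref{T:main}(ii) are best possible. The results are also purely theoretical, and good practical values of $\tau$ and $\kappa$, as well as good choices of $y^k$ in \eqref{zk}, remain to be found by experiment.

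\end{document}
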